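\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}

\title{On the Existence of Transport Maps for Finite Measure-Valued Data:\\
A Moser Theorem for Several Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a single regular map pushes $m$ given densities exactly onto $m$ given targets. It is necessary that some Markov kernel does so, that is, that the targets be dominated in the sense of Blackwell. We prove that strict domination is sufficient. Between any two closed connected manifolds of the same dimension $d\geq 2$, every homotopy class contains a Lipschitz solution that is at most $O(m)$-to-one. For smooth data, a smooth solution can be obtained by composing a diffeomorphism with any prescribed submersion whose fibers have at least $2(d+1)(m+d+1)$ points, where $d$ is the target dimension. This threshold does not depend on the densities. It is met by coverings of large degree and whenever the fibers have positive dimension. In both settings the solutions are dense among the Markov kernels that fit the data. The linear growth in $m$ is optimal, Lipschitz cannot be replaced by $C^1$ on general manifolds, and strictness cannot be dropped. Consequently, a normalizing flow with one extra coordinate can meet any strictly feasible finite family of pushforward constraints, and finitely many equally spaced snapshots of a nondegenerate Fokker--Planck equation are reproduced exactly by a deterministic map.
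\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning problems ask for one map that acts in a prescribed way on several distributions. A generative model may have to serve several populations. An evolution rule fitted to population snapshots must send each snapshot to the next. In simultaneous optimal transport, several commodities are moved by a common rule \cite{WZ,Gazdieva}. In each case the unknown is a map $f:M\to N$ satisfying
\begin{equation}\label{eq:main}
f_\#\rho_j=\nu_j,\qquad 1\leq j\leq m,
\end{equation}
where $\rho=(\rho_1,\dots,\rho_m)$ and $\nu=(\nu_1,\dots,\nu_m)$ are given probability densities.

Botvinick-Greenhouse and Yang \cite{BY} proved that on $d$-dimensional manifolds, for $m>2d+1$ and generic $\rho$, the system \eqref{eq:main} has at most one diffeomorphic solution. They proposed such constraints as a way to make generative modeling well posed. Among the problems they left open are the dependence of \emph{existence} on the constraints and the extension of the theory beyond diffeomorphisms. We show that these two problems have a common answer.

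For $m=1$, Moser's theorem \cite{Moser,DM} says that any two smooth positive probability densities on a closed connected manifold are related by a diffeomorphism. For $m\geq2$ there is an obstruction, because a map cannot make distributions easier to tell apart. In precise terms, \eqref{eq:main} must at least be solvable by a Markov kernel. Blackwell \cite{Blackwell} characterized this by a family of convex inequalities, and one then says that $\rho$ \emph{dominates} $\nu$.
\begin{enumerate}
\item[(Q1)] \textit{Is domination the only obstruction to solving \eqref{eq:main} by a regular deterministic map?}
\end{enumerate}
We prove that it is, as soon as the domination is strict. For linearly independent $\rho_j$, this decides solvability for an open and dense set of targets. The solution is Lipschitz on arbitrary manifolds of equal dimension $d\geq2$ (Theorem~\ref{thm2}). It is as smooth as the data when $M$ fibers over $N$ with sufficiently large fibers (Theorem~\ref{thm1}).

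These solutions are not invertible, since an injective map loses no information about the index $j$. One might expect them to need more and more branches as the margin of domination shrinks or the densities become more oscillatory.
\begin{enumerate}
\item[(Q2)] \textit{How many branches must a solution have, and how smooth can it be?}
\end{enumerate}
The number of branches can be bounded independently of the densities. Every covering of degree at least $2(d+1)(m+d+1)$ can be deformed, through coverings, into an exact solution. Conversely, maps with fewer than $m/(d+1)$ branches reach only a nowhere dense set of targets (Theorem~\ref{thm3}). In equal dimensions, all strictly dominated problems have differentiable solutions if and only if $M$ covers $N$ with arbitrarily large degree (Corollary~\ref{cor2}).

Finally, the constraints may come from a time series.
\begin{enumerate}
\item[(Q3)] \textit{Can finitely many density snapshots show that an evolution is random?}
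\end{enumerate}
For equally spaced snapshots of a nondegenerate diffusion in dimension $d\geq2$ they cannot. The snapshots are an exact orbit of the Perron--Frobenius operator of a Lipschitz map, which on a torus can be chosen smooth (Corollary~\ref{cor3}).

Earlier existence results for \eqref{eq:main} mostly concern measurable maps. Dvoretzky, Wald and Wolfowitz \cite{DWW} replaced kernels by maps for atomless sources and a finite target space. For general targets, Shen, Shen, Wang and Wang \cite{SSWW} and Wang and Zhang \cite{WZ} do so under a joint non-atomicity condition, which provides an atomless random variable independent of the likelihood ratios. That condition fails for the generic densities of \cite{BY}, whose likelihood ratios determine the point. Without it, the measurable problem is closely related to martingale couplings that are deterministic backward in time; see Nutz, Wang and Zhang \cite{NWZ} for the scalar case and \cite[Section~11]{Ercan} for related vector-valued constructions. On the differentiable side, diffeomorphisms are known to approximate very general maps \cite{BG}, while exact equivalence of pairs of densities on a surface already involves functional invariants \cite{IKM}. We know of no earlier general theorem giving exact continuous solutions of \eqref{eq:main} for $m\geq2$.

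The outline of our proof is borrowed from the isometric embedding theory of Nash and Gromov \cite{Nash,Gromov}: reserve some degrees of freedom, solve the problem approximately with the others, and then remove the error. Strict domination plays the role of a strictly short map. The particular difficulty here is that the local inverse branches of $f$ cannot be chosen independently, since their images must tile $M$. We first ignore the volume that each branch occupies and place the branches at random extreme points of a moment problem. A law of large numbers then lets us restore the volumes by a uniformly small diffeomorphism. This step gives no control of derivatives, so the final correction is designed to need only a small error in the supremum norm.

Section~\ref{sec:prelim} fixes notation and recalls the theorems of Blackwell and Moser. Section~\ref{sec:results} states the main results, and Section~\ref{sec:apps} applies them to dynamics, transport and generative models. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} records what remains open.

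\section{Preliminaries}\label{sec:prelim}

\subsection{Function Spaces}

Throughout, $M$ and $N$ are smooth, compact, connected Riemannian manifolds without boundary, and
\[
n:=\dim M\geq2,\qquad d:=\dim N,\qquad 1\leq d\leq n.
\]
Their volume measures $\mathrm{d}x$ and $\mathrm{d}y$ are normalized to have mass one. We fix $r\in\{1,2,\dots,\infty\}$. As in \cite{BY}, $D_+^r(M,\R^m)$ is the space of $m$-tuples of strictly positive $C^r$ probability densities, with the $C^r$ topology, and \emph{generic} means open and dense. We always take
\[
\rho\in D_+^r(M,\R^m),\qquad \nu\in D_+^r(N,\R^m).
\]
Absolutely continuous measures, scalar or $\R^m$-valued, are identified with their densities. For a diffeomorphism or bi-Lipschitz homeomorphism $\chi$ we write $\chi^*\omega:=(\chi^{-1})_\#\omega$. In coordinates, $\chi^*\omega=(\omega\circ\chi)\,|\det d\chi|$. A map is \emph{at most $k$-to-one} if each of its fibers has at most $k$ points.

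\subsection{Plans and Domination}

\begin{definition}[Plan]
The set $\Pi(\rho,\nu)$ consists of the probability measures $\gamma$ on $M\times N$ with first marginal $\mathrm{d}x$ such that
\[
\int_{M\times N}\rho(x)\,g(y)\dd\gamma(x,y)=\int_N\nu(y)\,g(y)\dd y\qquad\text{for all }g\in C(N,\R).
\]
\end{definition}

The set $\Pi(\rho,\nu)$ is convex and weakly compact. By disintegration, its elements are the Markov kernels sending each $\rho_j$ to $\nu_j$. A Borel map $f$ solves \eqref{eq:main} exactly when $\gamma_f:=(\id,f)_\#\mathrm{d}x$ lies in $\Pi(\rho,\nu)$.

\begin{definition}[Domination]
The tuple $\nu$ is \emph{dominated} by $\rho$ if $\Pi(\rho,\nu)\neq\emptyset$. It is \emph{strictly dominated} if some $\gamma\in\Pi(\rho,\nu)$ satisfies $\gamma\geq\varepsilon\dd x\dd y$ for some $\varepsilon>0$.
\end{definition}

Equivalently, $\nu$ is strictly dominated if $(\nu-\varepsilon\mathbf 1)/(1-\varepsilon)$ is dominated for some small $\varepsilon>0$, where $\mathbf 1=(1,\dots,1)$. Thus every dominated tuple becomes strictly dominated after mixing with an arbitrarily small amount of uniform noise.

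\subsection{The Theorems of Blackwell and Moser}

\begin{theorem}[Blackwell \cite{Blackwell,Torgersen}]\label{thm:blackwell}
The tuple $\nu$ is dominated by $\rho$ if and only if
\begin{equation}\label{eq:blackwell}
\int_N\Psi(\nu(y))\dd y\leq\int_M\Psi(\rho(x))\dd x
\end{equation}
for every convex, positively $1$-homogeneous $\Psi:\R^m\to\R$.
\end{theorem}

A \emph{box} in an $n$-manifold is the image of $[-1,1]^n$ under a smooth embedding of a neighborhood of this cube. We regard the resulting coordinates as part of the box.

\begin{theorem}[Moser \cite{Moser}]\label{thm:moser}
Suppose two smooth positive densities on a box have equal mass and agree near its boundary. Then one is pushed onto the other by a smooth diffeomorphism that is isotopic to the identity with compact support in the interior of the box.
\end{theorem}

\section{Main Results}\label{sec:results}

\paragraph{Differentiable Solutions.}
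Our main theorem fixes a reference map $p$, independently of the data, and solves \eqref{eq:main} by reparameterizing its domain.

\begin{theorem}\label{thm1}
Let $p:M\to N$ be a smooth submersion, each of whose fibers contains at least
\[
k_0:=2(d+1)(m+d+1)
\]
points. If $\nu$ is strictly dominated by $\rho$, then there is a $C^r$ diffeomorphism $\varphi$ of $M$, isotopic to the identity, such that $f=p\circ\varphi$ solves \eqref{eq:main}. The plans $\gamma_f$ of such solutions are weakly dense in $\Pi(\rho,\nu)$.
\end{theorem}

If $n=d$, the hypothesis says that $p$ is a covering of degree at least $k_0$. If $n>d$, it holds for every submersion and every $m$. No genericity is required of the densities.

\paragraph{Lipschitz Solutions.}
When the map is allowed to fold, no topological hypothesis is needed.

\begin{theorem}\label{thm2}
Let $n=d$ and fix a homotopy class of maps $M\to N$. There is a constant $C$, depending only on $M$, $N$ and this class, with the following property. For every $m$, every $\rho$, and every $\nu$ strictly dominated by $\rho$, the class contains a Lipschitz solution $f$ of \eqref{eq:main} that is at most $Cm$-to-one. The plans $\gamma_f$ of such solutions are weakly dense in $\Pi(\rho,\nu)$.
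\end{theorem}

\paragraph{Sharpness.}
The next result collects the elementary obstructions that delimit Theorems~\ref{thm1} and~\ref{thm2}.

\begin{theorem}\label{thm3}
The following statements hold.
\begin{enumerate}
\item[(i)] If the $\rho_j$ are not all equal and $\nu$ is strictly dominated by $\rho$, then \eqref{eq:main} has no injective Borel solution.
\item[(ii)] If $k<m/(n+1)$, then for every $\rho$ the targets $\nu$ reached by at most $k$-to-one Borel maps form a nowhere dense subset of $D_+^r(N,\R^m)$.
\item[(iii)] If $n=d$, then every $C^1$ solution of \eqref{eq:main} is a covering map.
\item[(iv)] Let $M=N=\R^d/\mathbb Z^d$, and suppose that $\rho/\sum_j\rho_j$ is injective. Then $\nu(y):=\rho(2y)$ is dominated by $\rho$, but \eqref{eq:main} has no Borel solution.
\end{enumerate}
\end{theorem}

For example, let $M=N=\mathbb S^d$ and $\rho_1\neq\rho_2$. By (i) and (iii), every strictly dominated target has Lipschitz solutions and none has a $C^1$ solution. The hypothesis of (iv) holds for the generic densities of \cite{BY}. We can now answer (Q1) and (Q2).

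\begin{corollary}[Generic existence criterion]\label{cor1}
Let $n=d$, and let $\rho_1,\dots,\rho_m$ be linearly independent. The strictly dominated targets form the interior of the closed convex set of dominated targets, and this interior is nonempty. For every $\nu$ outside the boundary of that set, and hence for generic $\nu$, the following are equivalent:
\begin{enumerate}
\item[(a)] the inequalities \eqref{eq:blackwell} hold;
\item[(b)] the system \eqref{eq:main} has a Borel solution;
\item[(c)] the system \eqref{eq:main} has infinitely many Lipschitz solutions in each homotopy class.
\end{enumerate}
\end{corollary}

\begin{corollary}[Topological criterion for smoothness]\label{cor2}
Let $n=d$. The following are equivalent:
\begin{enumerate}
\item[(a)] for every $m$, every $\rho$, and every strictly dominated $\nu$, the system \eqref{eq:main} has a $C^r$ solution;
\item[(b)] there are smooth coverings $M\to N$ of arbitrarily large degree.
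\end{enumerate}
\end{corollary}

\section{Application to Learning from Distributions}\label{sec:apps}

\subsection{Perron--Frobenius Operators and Fokker--Planck Equations}

Consider snapshots $\rho_j=\rho(j\Delta t,\cdot)$ of a positive solution of
\begin{equation}\label{eq:FP}
\partial_t\rho+\operatorname{div}(\rho v)-\operatorname{div}(D\nabla\rho)=0
\end{equation}
on $M$, where $v$ and $D$ are smooth and independent of time, and $D$ is positive definite. Successive snapshots are related by one transition density, which is continuous and strictly positive. The following result therefore applies and answers (Q3).

\begin{corollary}[Deterministic realization of snapshots]\label{cor3}
Let $\rho_0,\dots,\rho_m\in D_+^r(M,\R)$ be successive marginals of a time-homogeneous Markov chain whose transition density is bounded below by a positive constant. Then there is a Lipschitz map $h:M\to M$, at most $C(M)m$-to-one, such that
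\[
\rho_j=(h^j)_\#\rho_0,\qquad 0\leq j\leq m.
\]
If $M$ has a smooth self-covering of degree greater than one, as does a torus, then these equations also have a solution $h$ that is a $C^r$ covering.
\end{corollary}

Identifiability theorems for diffusions, such as \cite{Guan,YuLi}, compare one diffusion with another. Corollary~\ref{cor3} shows that finitely many snapshots cannot justify that choice of model class against deterministic maps, even when the densities are known exactly.

\subsection{Simultaneous Optimal Transport}

The density statements identify the Monge and Kantorovich values for simultaneous transport. They do so with regular maps, and without the joint non-atomicity used for this purpose in \cite{WZ}.

\begin{corollary}[No relaxation gap]\label{cor4}
In the setting of Theorem~\ref{thm1} or Theorem~\ref{thm2}, every continuous cost $c:M\times N\to\R$ satisfies
\[
\inf_f\int_M c(x,f(x))\dd x=\min_{\gamma\in\Pi(\rho,\nu)}\int c\dd\gamma,
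\]
where $f$ ranges over the solutions described in that theorem.
\end{corollary}

\subsection{Generative Models}

Let $n=d$, and suppose that $m\geq2$ linearly independent reference densities are used to constrain a generator, as proposed in \cite{BY}. By Theorem~\ref{thm3}(i) and Corollary~\ref{cor1}, the targets reached by diffeomorphisms all lie on the boundary of the dominated set. Arbitrarily small perturbations of them admit no solution, even a random one. On the other hand, whenever solvability persists under small perturbations of the targets, there are infinitely many Lipschitz solutions. Finitely many pushforward constraints therefore cannot give both robust existence and uniqueness among Lipschitz maps.

Invertible architectures regain existence if one coordinate is discarded at the output. Extra coordinates are a standard way to enlarge the range of neural ODEs \cite{Dupont}, and here a single one suffices for any number of constraints.

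\begin{corollary}[One extra coordinate suffices]\label{cor5}
Let $M=N\times\mathbb S^1$ and $r=\infty$, and let $\nu$ be strictly dominated by $\rho$. There is one smooth time-dependent vector field $v_t$ on $M$ such that, for every $j$, the solution of
\[
\partial_t\mu+\operatorname{div}(\mu v_t)=0,\qquad \mu(0)=\rho_j,
\]
has marginal $\nu_j$ on $N$ at time $1$.
\end{corollary}

The extra coordinate need not carry independent noise, since $\rho$ is an arbitrary tuple on $M$.

\section{Proof of Results}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:results}}

We first prove six lemmas. The first two are standard. A \emph{coloring} of a family of boxes is required to give different colors to distinct boxes that intersect. Partitions of unity are finite and smooth and have no identically zero member. When they are subordinate to boxes, their supports lie in the interiors.

\begin{lemma}\label{lem:boxes}
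Let $X$ be a connected smooth manifold without boundary.
\begin{enumerate}
\item[(i)] If $X$ is compact, it is covered by the interiors of finitely many arbitrarily small boxes, colored with $\dim X+1$ colors.
\item[(ii)] Let $\dim X\geq2$, and let $S_1,\dots,S_L$ be disjoint boxes. Their complement is connected. Given nonempty open sets $U_1,\dots,U_L$, a compactly supported smooth isotopy of $X$ carries each $S_i$ into $U_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a fine smooth triangulation, and suppose that its $(j-1)$-skeleton has been covered. The uncovered part of each $j$-simplex is compact in the open simplex, so it lies in the interior of a $j$-dimensional box there. Thin tubular neighborhoods of these boxes are disjoint. Give them color $j$.

(ii) Each $S_i$ has arbitrarily small neighborhoods $U$ with $U\setminus S_i$ connected, so paths can be rerouted around the boxes. Let $\xi$ be the coordinate on $S_i$, and cut off the vector field $-\xi$ just outside $S_i$. The resulting flow gives diffeomorphisms $R_t$, $0<t\leq1$, with
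\begin{equation}\label{eq:Rt}
R_t(\xi)=t\xi\qquad\text{on each }S_i.
\end{equation}
Since $\dim X\geq2$, compactly supported isotopies act transitively on $L$-tuples of distinct points. Move the centers to distinct points of the sets $U_i$, and precompose with $R_t$ for small $t$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\{\beta_i\}$ be a partition of unity on $M$ or $N$. There is a constant $C$ such that every integrable $g$ with $\int g=0$ has a decomposition
\[
g=\sum_i g_i,\qquad g_i=\beta_i\Big(g+\sum_j c_{ij}\beta_j\Big),\qquad \int g_i=0,
\]
with constants $c_{ij}=-c_{ji}$ satisfying $|c_{ij}|\leq C\max_l|\int\beta_lg|$.
\end{lemma}

\begin{proof}
The graph with edge weights $\int\beta_i\beta_j$ is connected, so its Laplacian is invertible on vectors with zero sum. Solve $\sum_j(a_i-a_j)\int\beta_i\beta_j=\int\beta_ig$, and put $c_{ij}=a_j-a_i$.
\end{proof}

The next lemma is a smooth version of a continuity property known for measure-preserving homeomorphisms \cite{Fathi}. It requires no uniform upper or lower bound on the densities.

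\begin{lemma}\label{lem:small}
Let $\theta_q$ be smooth positive probability densities on $M$ converging weakly, as measures, to $\mathrm{d}x$. There are smooth diffeomorphisms $\psi_q$, isotopic to the identity, such that $(\psi_q)_\#\theta_q=\mathrm{d}x$ and $\psi_q\to\id$ uniformly.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Take a cover as in Lemma~\ref{lem:boxes}(i) by boxes of diameter less than $\delta$, and a subordinate partition of unity. Apply Lemma~\ref{lem:split} to $g=\theta_q-1$. For large $q$ we have $|c_{ij}|\leq1/2$. For a set $\Lambda$ of indices put $B=\sum_{i\in\Lambda}\beta_i$. Antisymmetry gives
\[
1+\sum_{i\in\Lambda}g_i=B\theta_q+(1-B)+\sum_{i\in\Lambda,\,j\notin\Lambda}c_{ij}\beta_i\beta_j\geq B\theta_q+\frac{1-B}{2}>0.
\]
Thus we can pass from $\theta_q$ to $1$ through positive densities by removing the $g_i$ one color at a time. Each step changes the density inside disjoint boxes and preserves the mass of each of them. By Theorem~\ref{thm:moser}, it is realized by a diffeomorphism moving points by at most $\delta$. The composition moves points by at most $(n+1)\delta$. Now let $\delta\to0$ sufficiently slowly with $q$.
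\end{proof}

The following lemma turns approximate solutions into exact ones. Its smallness assumptions involve no derivatives. Let $I\subset\R$ be a nondegenerate compact interval, and write points of $I^n$ as $(y,z)\in I^d\times I^{n-d}$. When $n=d$, the variable $z$ and the integrals over it are omitted.

\begin{lemma}[Exact correction]\label{lem:correct}
Let $v_1,\dots,v_m$ be a basis of $\R^m$. There is $\eta>0$ with the following property. Suppose that $\omega_1,\dots,\omega_m\in C^r(I^n,\R^m)$ and $e\in C^r(I^d,\R^m)$ satisfy
\[
\|\omega_a-v_a\|_\infty\leq\eta,\qquad\|e\|_\infty\leq\eta,\qquad\int e\dd y=0,
\]
and that $e$ vanishes near $\partial I^d$. Then there are $C^r$ diffeomorphisms $\chi_a$ of $I^n$, isotopic to the identity with compact support in the interior, such that
\begin{equation}\label{eq:correct}
\sum_{a=1}^m\int(\chi_a^*\omega_a-\omega_a)(y,z)\dd z=e(y).
\end{equation}
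If $n=d$, the regularity assumption on $e$ may be replaced by the assumption that its primitive in $y_1$ is Lipschitz on $I^d$. The $\chi_a$ are then bi-Lipschitz, and \eqref{eq:correct} holds almost everywhere.
\end{lemma}

\begin{proof}
Primitives are taken from the left endpoint of $I$. Fix a smooth function $\kappa$ of integral one, supported in the interior of $I$. Put $e^{(0)}=e$ and
\[
e^{(i)}(y)=\kappa(y_1)\cdots\kappa(y_i)\int e\dd y_1\cdots\mathrm{d}y_i,\qquad g_i=e^{(i-1)}-e^{(i)},\qquad 1\leq i\leq d.
\]
Then $e^{(d)}=0$, so $e=\sum_ig_i$, and $\|g_i\|_\infty\leq C\eta$. Since $\int g_i\dd y_i=0$, the primitive $b_i$ of $g_i$ in $y_i$ vanishes near $\partial I^d$. We produce the terms $g_i$ one at a time.

Fix $i$, and suppose that $\|\omega_a-v_a\|_\infty\leq\eta'$ and $\|g_i\|_\infty\leq\eta'$, with $\eta'$ small. Extend $\omega_a$ to $\R^d\times I^{n-d}$, keeping its regularity and staying within $2\eta'$ of $v_a$. Fix a smooth $\lambda(z)\geq0$ of integral one, supported in the interior of $I^{n-d}$; take $\lambda=1$ if $n=d$. For $s\in\R^m$ define
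\[
H(y,s)=\sum_{a=1}^m\int\!\!\int_0^{\lambda(z)s_a}\omega_a(y+t\mathbf e_i,z)\dd t\dd z,
\]
where $\mathbf e_i$ is the $i$-th coordinate vector. The $a$-th column of $\partial_sH$ is
\[
\int\lambda(z)\,\omega_a(y+\lambda(z)s_a\mathbf e_i,z)\dd z,
\]
which is within $2\eta'$ of $v_a$ for all $(y,s)$. By the contraction principle, $H(y,\cdot)$ is a diffeomorphism of $\R^m$ fixing $0$, with a uniformly Lipschitz inverse. Define $s(y)$ by
\[
H(y,s(y))=b_i(y).
\]
Then $s$ is $C^r$ and vanishes wherever $b_i$ does. Differentiation in $y_i$ gives
\begin{equation}\label{eq:shear}
\sum_a\int\Big[\omega_a(y+\lambda s_a\mathbf e_i,z)\,(1+\lambda\,\partial_is_a)-\omega_a(y,z)\Big]\dd z=g_i(y),
\end{equation}
or equivalently
\begin{equation}\label{eq:ds}
\partial_is=(\partial_sH)^{-1}\Big(g_i-\sum_a\int\big[\omega_a(y+\lambda s_a\mathbf e_i,z)-\omega_a(y,z)\big]\dd z\Big).
\end{equation}
Formula \eqref{eq:ds} shows both that $|\partial_is|\leq C\eta'$ and that $\partial_is$ is again $C^r$. Consider the shears
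\[
\chi_{a,i}(y,z)=\big(y+\lambda(z)s_a(y)\mathbf e_i,\,z\big).
\]
Each is the identity near $\partial I^n$ and has derivative $1+\lambda\,\partial_is_a\geq1/2$ along the lines parallel to $\mathbf e_i$. It is therefore a diffeomorphism of $I^n$, however large the other derivatives of $s$ may be. Scaling $s$ to zero gives the isotopy.

Equation \eqref{eq:shear} is \eqref{eq:correct} for these shears, with $g_i$ in place of $e$. Moreover, $\chi_{a,i}^*\omega_a$ is $C^r$ and within $C\eta'$ of $v_a$. If $\eta$ is small enough, we can thus perform the step for $i=d,d-1,\dots,1$ in turn, replacing $\omega_a$ by its pullback each time. The maps $\chi_a=\chi_{a,d}\circ\dots\circ\chi_{a,1}$ satisfy \eqref{eq:correct}.

Under the alternative assumption, $\int e\dd y_1$ is Lipschitz. Hence all the $b_i$ are Lipschitz, and so are $g_2,\dots,g_d$. If the $\omega_a$ are Lipschitz at the start of a step, then $s$ is Lipschitz, \eqref{eq:shear} and \eqref{eq:ds} hold almost everywhere, and the shears are bi-Lipschitz. For $i\geq2$, formula \eqref{eq:ds} shows that $\partial_is$ is Lipschitz, and so are the new $\omega_a$. The step $i=1$ comes last, so no regularity is needed of its output.
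\end{proof}

When the $\rho_j$ are linearly independent, the Gram matrix $G:=\int_M\rho\rho^{\mathsf T}\dd x$ is invertible. This lets us adjust the targets of a plan. If $\gamma\in\Pi(\rho,\nu')$, then
\begin{equation}\label{eq:adjust}
\gamma+\rho(x)^{\mathsf T}G^{-1}(\nu-\nu')(y)\dd x\dd y
\end{equation}
belongs to $\Pi(\rho,\nu)$ whenever it is nonnegative. Indeed, its first marginal is unchanged because $\int(\nu-\nu')\dd y=0$.

\begin{lemma}\label{lem:kernel}
Let the $\rho_j$ be linearly independent, and let $\nu$ be strictly dominated by $\rho$. Then the plans $K(x,y)\dd x\dd y$ with $K$ continuous and strictly positive are weakly dense in $\Pi(\rho,\nu)$.
\end{lemma}

\begin{proof}
By convexity, it suffices to approximate a plan $\gamma\geq\varepsilon\dd x\dd y$. Take partitions of unity $\{\alpha_l\}$ on $M$ and $\{\beta_i\}$ on $N$ with mesh tending to zero, and set
\[
K'(x,y)=\sum_{l,i}\frac{\alpha_l(x)\,\beta_i(y)}{\int\alpha_l\,\int\beta_i}\int\alpha_l\otimes\beta_i\dd\gamma.
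\]
Then $K'\geq\varepsilon$, $\int K'\dd y=1$, and $K'\dd x\dd y\to\gamma$ weakly. Its targets are
\[
\nu'(y)=\sum_i\frac{\beta_i(y)}{\int\beta_i}\int\tilde\rho\otimes\beta_i\dd\gamma,\qquad
\tilde\rho:=\sum_l\alpha_l\,\frac{\int\alpha_l\rho}{\int\alpha_l}.
\]
Since $\tilde\rho_j/\rho_j\to1$ uniformly and $\int\rho\otimes\beta_i\dd\gamma=\int\nu\beta_i\dd y$, we have $\nu'\to\nu$ uniformly. Now apply \eqref{eq:adjust} to $K'\dd x\dd y$.
\end{proof}

The last lemma is the only place where the size of the fibers is used.

\begin{lemma}\label{lem:room}
Let $p$ be as in Theorem~\ref{thm1}. There are disjoint open sets $O_0,\dots,O_{2d+1}\subset M$, each of which meets every fiber of $p$ in at least $m$ points.
\end{lemma}

\begin{proof}
Embed $M$ in a Euclidean space, and let $V$ be the space of restrictions of polynomials of at most some large degree. Its elements take arbitrary values on any set of a prescribed finite size. By Sard's theorem, the union of a smooth $d$-parameter family of subspaces of $V$ of codimension $d+1$ has measure zero.

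Suppose first that $p$ is a covering of degree $k\geq k_0$. Being constant on the blocks of a partition of a fiber into $k-d-1$ blocks imposes $d+1$ independent conditions on $u\in V$. Hence some $u\in V$ takes at least $k-d$ distinct values on every fiber. Let $u_1(y)\leq\dots\leq u_k(y)$ be its values on $p^{-1}(y)$. These functions are continuous, and at most $d$ of the inequalities are equalities at any $y$. Put $u_0=-\infty$ and $L=m+d+1$, and define
\[
O_i=\{x\in M:\ u_{iL}(p(x))<u(x)<u_{(i+1)L}(p(x))\},\qquad 0\leq i\leq 2d+1.
\]
At least $m+1$ of the $L$ inequalities from $u_{iL}(y)$ to $u_{(i+1)L}(y)$ are strict. Thus $O_i$ contains at least $m$ points of $p^{-1}(y)$.

Now suppose $n>d$. Every point of $N$ has a compact neighborhood with $d+2$ disjoint smooth sections whose values over any one point can be joined within the fiber. Take a finite cover by such neighborhoods. As before, some $u\in V$ is nonconstant on each of the resulting $(d+2)$-tuples. By compactness, every set $u(p^{-1}(y))$ contains an interval of a fixed length $c>0$. Put $O_i=u^{-1}(W_i)$, where the $W_i\subset\R$ are disjoint nonempty open sets of period $c/2$.
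\end{proof}

A \emph{sheet} over a box $Q\subset N$ is a box $S\subset M$ such that $p(y,z)=y$ in the coordinates of $S$ and $Q$. By the local normal form for submersions and Lebesgue's number lemma, every sufficiently small box in $N$ has $m$ disjoint sheets in each $O_i$. Given a colored family of small boxes, we place the sheets over boxes of different colors in different sets $O_i$. All the sheets are then pairwise disjoint.

\begin{proof}[Proof of Theorem \ref{thm1}]
Every linear relation among the $\rho_j$ also holds among the $\nu_j$, since a plan exists. Passing to a maximal independent subfamily does not change $\Pi(\rho,\nu)$, so we assume that the $\rho_j$ are linearly independent. By Lemma~\ref{lem:kernel}, it is enough to approximate a plan $K\dd x\dd y$, with $K$ continuous and strictly positive, by exact solutions. All diffeomorphisms constructed below are isotopic to the identity.

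\medskip\noindent\textit{Step 1: Reserving sheets for the correction.}
Cover $N$ by the interiors of small boxes $Q_l$ with $d+1$ colors, and fix a subordinate partition of unity $\{\alpha_l\}$. Choose pairwise disjoint sheets $A_{l,a}$ over $Q_l$, $1\leq a\leq m$, inside $O_0\cup\dots\cup O_d$. Let $A$ be their union. Choose $I=[-\sigma,\sigma]$ with $\sigma<1$ so that each $\alpha_l$ is supported in the interior of $I^d$, in the coordinates of $Q_l$. Let $A'_{l,a}\subset A_{l,a}$ correspond to $I^n$, and let $A'$ be the union of these smaller sets.

The vectors $\rho(x)$ span $\R^m$. By Lemma~\ref{lem:boxes}(ii), there is a smooth diffeomorphism $\phi_*$ such that, for each $l$, the values of $\rho\circ\phi_*$ at the centers of $A_{l,1},\dots,A_{l,m}$ form a basis. Put $\phi_0=\phi_*\circ R_t$, where $R_t$ contracts the boxes $A_{l,a}$ as in \eqref{eq:Rt}. In the coordinates of $A_{l,a}$, the density of $t^{-n}\phi_0^*\rho$ converges uniformly to a constant vector $v_{l,a}$ as $t\to0$. For each $l$ these $m$ vectors form a basis. Let $\eta$ be the least of the corresponding constants in Lemma~\ref{lem:correct}. For small $t$,
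\begin{equation}\label{eq:reserve}
\|t^{-n}\phi_0^*\rho-v_{l,a}\|_\infty\leq\eta/2\qquad\text{in the coordinates of }A_{l,a}.
\end{equation}
The set $E:=\phi_0(A)$ is a disjoint union of boxes, of total volume $O(t^n)$.

\medskip\noindent\textit{Step 2: Adapting the plan to the reserved sheets.}
For a Borel function $\zeta$ with $0\leq\zeta\leq 1_E$, put $w_\zeta=(p\circ\phi_0^{-1})_\#(\zeta\rho)$. By \eqref{eq:reserve}, $\|w_\zeta\|_\infty=O(t^n)$ uniformly in $\zeta$. The matrix $G_E=\int_{M\setminus E}\rho\rho^{\mathsf T}\dd x$ tends to $G$ as $t\to0$. Define $K_\zeta(x,y)=0$ for $x\in E$, and
\[
K_\zeta(x,y)=K(x,y)+\rho(x)^{\mathsf T}G_E^{-1}\Big(\int_E\rho(x')K(x',y)\dd x'-w_\zeta(y)\Big),\qquad x\notin E.
\]
The added term is $O(t^n)$, uniformly in $x$, $y$ and $\zeta$. We now fix $t$ so small that \eqref{eq:reserve} holds and $K_\zeta\geq0$ for all $\zeta$. By construction,
\begin{equation}\label{eq:Kzeta}
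\int_M\rho(x)K_\zeta(x,y)\dd x=\nu(y)-w_\zeta(y).
\end{equation}
Set
\[
\gamma_\zeta=K_\zeta\dd x\dd y+(\id,p\circ\phi_0^{-1})_\#(\zeta\dd x),\qquad \gamma_*=\gamma_{1_E}.
\]
Since $\int w_{1_E}\dd y=\int_E\rho\dd x$, the first marginal of $\gamma_*$ is $\mathrm{d}x$. In total variation, $\gamma_*$ is within $O(t^n)$ of $K\dd x\dd y$, and $\gamma_\zeta\to\gamma_*$ as $\zeta\to1_E$ in $L^1$.

\medskip\noindent\textit{Step 3: Placing the remaining mass.}
Fix a smooth $\zeta$ as above, supported in the interior of $E$ and equal to $1$ on $\phi_0(A')$. Then $w_\zeta$ is continuous. For small $\tau>0$, cover $N$ by the interiors of boxes $P_i$ of diameter less than $\tau$, with $d+1$ colors. Choose a subordinate partition of unity $\{\beta_i\}$, points $y_i\in P_i$, and pairwise disjoint sheets $S_{i,a}$ over $P_i$, $1\leq a\leq m$, inside $O_{d+1}\cup\dots\cup O_{2d+1}$. These sheets are disjoint from $A$. Write $\bar\beta_i=\int\beta_i\dd y$.

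Let $\mathcal C_i$ be the set of nonnegative measures $\mu$ on the compact set $M\setminus\operatorname{int}E$ such that
\begin{equation}\label{eq:moments}
\int\rho\dd\mu=\int\beta_i\,(\nu-w_\zeta)\dd y.
\end{equation}
Because $\rho_1$ is bounded below, every such $\mu$ has mass at most $C\bar\beta_i$. Thus $\mathcal C_i$ is convex, weakly compact and metrizable. By \eqref{eq:Kzeta}, it contains
\[
\mu_i:=\Big(\int K_\zeta(x,y)\beta_i(y)\dd y\Big)\dd x.
\]
An extreme point of $\mathcal C_i$ is supported on at most $m$ points. Otherwise there would be $m+1$ disjoint sets of positive measure, and a linear relation among their $\rho$-integrals would give a two-sided perturbation within $\mathcal C_i$.

By Choquet's theorem, there are independent random extreme points $\hat\mu_i$ with means $\mu_i$. For continuous $g$ on $M\times N$, the mean of $\sum_i\int g(x,y_i)\dd\hat\mu_i(x)$ tends to $\iint gK_\zeta\dd x\dd y$ as $\tau\to0$. Its variance is at most
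\[
C^2\|g\|_\infty^2\sum_i\bar\beta_i^2\leq C^2\|g\|_\infty^2\max_i\bar\beta_i\longrightarrow0.
\]
The masses are uniformly bounded. Using a countable dense set of test functions, we can therefore select realizations such that
\begin{equation}\label{eq:lln}
\hat\mu_i=\sum_{a=1}^mc_{i,a}\delta_{x_{i,a}},\quad c_{i,a}\geq0,\qquad
\sum_i\hat\mu_i\otimes\delta_{y_i}\longrightarrow K_\zeta\dd x\dd y\quad\text{weakly}.
\end{equation}

The manifold $M\setminus E$ is connected, and the open sets $B(x_{i,a},\tau)\setminus E$ are nonempty. Applying Lemma~\ref{lem:boxes}(ii) in $M\setminus E$ to the boxes $\phi_0(S_{i,a})$ gives a smooth diffeomorphism $\phi$ of $M$ with
\[
\phi=\phi_0\ \text{ on }A,\qquad \phi(S_{i,a})\subset B(x_{i,a},\tau).
\]
Choose smooth probability densities $J_{i,a}$ supported in $S_{i,a}$ with $p_\#J_{i,a}=\beta_i/\bar\beta_i$. Define the smooth positive density
\[
J=\phi_0^*(\zeta\dd x)+\sum_{i,a}c_{i,a}J_{i,a}+\tau\dd x.
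\]
By \eqref{eq:lln}, $(\phi,p)_\#J\to\gamma_\zeta$ weakly as $\tau\to0$. Moreover, $\rho\circ\phi=\rho(x_{i,a})+O(\tau)$ on $S_{i,a}$, we have $\sum_{i,a}c_{i,a}\beta_i/\bar\beta_i\leq C$, and $p_\#\mathrm{d}x$ has bounded density. Together with \eqref{eq:moments}, these facts give
\[
p_\#\big((\rho\circ\phi)J\big)=w_\zeta+\sum_i\frac{\beta_i}{\bar\beta_i}\int\beta_i\,(\nu-w_\zeta)\dd y+O(\tau)\qquad\text{in }L^\infty(N).
\]
The right side tends uniformly to $\nu$, since $\nu-w_\zeta$ is continuous.

Now take a sequence of such functions $\zeta$ tending to $1_E$ in $L^1$, and choose $\tau$ sufficiently small for each. The total mass of $J$ tends to one, so we may normalize it. We obtain smooth diffeomorphisms $\phi_q$ and smooth positive probability densities $J_q$, $q\geq1$, such that
\begin{align}
&(\phi_q,p)_\#J_q\to\gamma_*\quad\text{weakly},\label{eq:a}\\
&p_\#\big((\rho\circ\phi_q)J_q\big)\to\nu\quad\text{in }L^\infty(N),\label{eq:b}\\
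&\phi_q=\phi_0\ \text{ on }A,\qquad J_q\to\phi_0^*\mathrm{d}x\ \text{ uniformly on }A'.\label{eq:c}
\end{align}

\medskip\noindent\textit{Step 4: Restoring the volume.}
So far $J_q$ need not be the Jacobian of $\phi_q$. However, the first marginals in \eqref{eq:a} show that $(\phi_q)_\#J_q\to\mathrm{d}x$ weakly. Lemma~\ref{lem:small} gives $\psi_q\to\id$ uniformly such that $\Phi_q:=\psi_q\circ\phi_q$ satisfies $(\Phi_q)_\#J_q=\mathrm{d}x$. Hence
\[
\omega_q:=\Phi_q^*\rho=(\rho\circ\Phi_q)J_q.
\]
By \eqref{eq:b} and the lower bound on $\rho_1$, the densities $p_\#J_q$ are uniformly bounded. Since $\rho\circ\Phi_q-\rho\circ\phi_q\to0$ uniformly, \eqref{eq:b} and \eqref{eq:c} yield
\begin{equation}\label{eq:approx}
e_q:=\nu-p_\#\omega_q\to0\ \text{ in }L^\infty(N),\qquad
\omega_q\to\phi_0^*\rho\ \text{ uniformly on }A'.
\end{equation}
Each component of $\nu$ and of $\omega_q$ has mass one, so $\int e_q\dd y=0$. Both $\omega_q$ and $e_q$ are $C^r$, the latter because $p$ is a proper submersion.

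\medskip\noindent\textit{Step 5: Removing the error.}
Apply Lemma~\ref{lem:split} componentwise, with the fixed partition $\{\alpha_l\}$ from Step~1. This gives $e_q=\sum_le_{q,l}$, where $e_{q,l}$ has integral zero, is supported in $\operatorname{supp}\alpha_l$, and tends to zero uniformly. Write $\omega_q$ and $e_{q,l}$ as densities in the coordinates of $A'_{l,a}$ and $Q_l$, and multiply them by the fixed number $t^{-n}$. By \eqref{eq:reserve} and \eqref{eq:approx}, Lemma~\ref{lem:correct} applies for every $l$ once $q$ is large.

The resulting diffeomorphisms are supported in the disjoint sets $A'_{l,a}$. They combine into a $C^r$ diffeomorphism $\chi_q$ of $M$ with
\[
p_\#(\chi_q^*\omega_q)=p_\#\omega_q+\sum_le_{q,l}=\nu.
\]
Put $\varphi=(\Phi_q\circ\chi_q)^{-1}$. Then $\varphi_\#\rho=\chi_q^*\omega_q$, so $f=p\circ\varphi$ solves \eqref{eq:main}.

Finally, $f$ agrees with $p\circ\Phi_q^{-1}$ outside $\Phi_q(A')$. This set has volume $J_q(A')$, which is $O(t^n)$ for large $q$ by \eqref{eq:c}. The plan of $p\circ\Phi_q^{-1}$ is $(\Phi_q,p)_\#J_q$, and it converges to $\gamma_*$ by \eqref{eq:a}. Choosing first $t$ small and then $q$ large places $\gamma_f$ in any given weak neighborhood of $K\dd x\dd y$.
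\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The preceding proof used three properties of $p$. It is a smooth submersion on enough disjoint open sets $O_i$, each meeting every fiber in at least $m$ points; the density $p_\#\mathrm{d}x$ is bounded; and the errors $e_{q,l}$ are regular enough for Lemma~\ref{lem:correct}. We construct a Lipschitz map with these properties. Let $C_d$ be a dimensional constant, to be specified below.

\medskip\noindent\textit{The reference map.}
By general position for piecewise linear maps \cite[Chapter~5]{RS}, the homotopy class contains a map $p_0$ that is simplicial for some smooth triangulations of $M$ and $N$ and is injective on each simplex. It is Lipschitz and at most $C_0$-to-one for some $C_0$. Choose $x_0$ in the interior of a top-dimensional simplex. Since $N$ is connected, it has a finite open cover $V_1,\dots,V_L$ in which each $V_l$ is relatively compact in a chart diffeomorphic to $\R^d$ and containing $p_0(x_0)$.

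To add a sheet over $V_l$, choose a point $x'$ near $x_0$ and translate the chart so that $p_0(x')=0$. Use $p_0$ to transfer these coordinates to a small ball $\{|\xi|\leq\epsilon\}$ around $x'$. Take $R>\epsilon$ with $V_l\subset\{|\xi|<R\}$, and replace $p_0$ on the ball by
\[
\xi\longmapsto\ell(|\xi|)\,\frac{\xi}{|\xi|},\qquad \ell(0)=0,\quad\ell(\epsilon/2)=R,\quad\ell(\epsilon)=\epsilon,
\]
where $\ell$ is linear on each half of $[0,\epsilon]$. The inner ball is mapped diffeomorphically onto a ball containing $V_l$, and the remaining annulus is mapped diffeomorphically onto an annulus. This change preserves Lipschitz continuity and the homotopy class, and it adds at most two points to any fiber.

Make $(C_d+d+1)m$ such changes for each $l$, in disjoint balls, and call the result $p$. It is at most $Cm$-to-one, with $C=C_0+2L(C_d+d+1)$. Grouping the open inner balls gives $C_d+d+1$ disjoint open sets $O_i$ on which $p$ is a smooth local diffeomorphism, each meeting every fiber in at least $m$ points.

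By change of variables on the finitely many smooth pieces of $p$, every $C^1$ density $\omega$ on $M$ satisfies
\begin{equation}\label{eq:pieces}
p_\#\omega=\sum_D1_D\,g_D\qquad\text{almost everywhere}.
\end{equation}
Here the $g_D$ are Lipschitz, and $D$ runs over a finite family of smooth simplices, balls and annuli that does not depend on $\omega$. (The balls removed from the original simplex contribute terms with a negative sign.) In particular, $p_\#\mathrm{d}x$ is bounded.

\medskip\noindent\textit{The boxes of Step 1.}
The boundaries of the sets $D$ form a finite union of compact pieces of smooth hypersurfaces. For small $\delta$, take a maximal $\delta$-separated subset of $N$, and at each of its points take the box $[-2\delta,2\delta]^d$ in normal coordinates. For any choice of the axes, the interiors cover $N$. By comparison of volumes, each box meets fewer than $C_d$ others, with $C_d$ depending only on $d$. The boxes can therefore be colored with $C_d$ colors.

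Given a bounded number of hyperplanes, some unit vector makes an angle bounded below with all of them. On a ball of radius $O(\delta)$, all chords of any one of our hypersurface pieces are nearly parallel to a single hyperplane. For small $\delta$ we may thus choose the first axis of each box so that, within that box, each piece lies in a Lipschitz graph $\{y_1=u(y')\}$, where $y'=(y_2,\dots,y_d)$.

If $1_D(y_1,y')\neq1_D(y_1,y'')$, the segment joining these two points meets one of the graphs. For that graph, $|y_1-u(y')|\leq\operatorname{Lip}(u)|y'-y''|$. It follows that
\[
\int|1_D(y_1,y')-1_D(y_1,y'')|\dd y_1\leq C'|y'-y''|.
\]
Hence the primitive in $y_1$ of $1_Dg$ is Lipschitz on the box for every Lipschitz $g$.

Use these boxes as the $Q_l$ in Step~1, placing their sheets in the first $C_d$ sets $O_i$. Use the other $d+1$ sets in Step~3. Steps 1--4 are unchanged, except that $e_q$ now has the form \eqref{eq:pieces}. So does each $e_{q,l}$, and the last part of Lemma~\ref{lem:correct} applies in Step~5. We obtain solutions $f=p\circ\varphi$ with $\varphi$ bi-Lipschitz and isotopic to the identity, and with the same approximation property. Each is Lipschitz, homotopic to $p$, and at most $Cm$-to-one.
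\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(i) Suppose $\rho_i\neq\rho_j$, and let $\gamma\geq\varepsilon\dd x\dd y$ be a plan. The second marginal of $(\rho_i-\rho_j)(\gamma-\varepsilon\dd x\dd y)$ is $\nu_i-\nu_j$. Therefore
\[
\|\nu_i-\nu_j\|_{L^1}\leq(1-\varepsilon)\|\rho_i-\rho_j\|_{L^1}.
\]
An injective Borel map sends Borel sets to Borel sets, so it preserves the total variation of signed measures. It cannot be a solution.

(ii) The cone
\[
\Sigma_k=\Big\{\sum_{a=1}^kc_a\rho(x_a):\ c_a\geq0,\ x_a\in M\Big\}\subset\R^m
\]
is closed, because $M$ is compact and $\rho_1>0$. It has measure zero, because it is a $C^1$ image of a space of dimension $k(n+1)<m$. Let $f$ be an at most $k$-to-one solution, and disintegrate $\mathrm{d}x$ over $f$. The conditional measures are carried by the fibers, so $\nu(y)\in\Sigma_k$ for almost every $y$. By continuity this holds for every $y$. Evaluation at a fixed point is a continuous open map from $D_+^r(N,\R^m)$ to $\R^m$. The preimage of $\Sigma_k$ under this map is therefore closed and nowhere dense.

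(iii) If $df_x$ is singular, then $f(\overline B(x,\delta))$ has volume $o(\delta^d)$. Its $\nu_1$-measure is at least $\rho_1(\overline B(x,\delta))\geq c\delta^d$, contrary to the boundedness of $\nu_1$. Thus $f$ is a local diffeomorphism between closed connected manifolds, and hence a covering.

(iv) The image of $\mathrm{d}y$ under $y\mapsto(2y,y)$ is a plan. Suppose that $f$ is a Borel solution. Let $F=\rho/\sum_j\rho_j$, let $X$ have density $\frac1m\sum_j\rho_j$, and put $Y=f(X)$. The equations \eqref{eq:main} imply that $\mathbb E[F(X)\mid Y]=F(2Y)$ and that $2Y$ has the same law as $X$. Consequently,
\[
\mathbb E|F(X)-F(2Y)|^2=\mathbb E|F(X)|^2-\mathbb E|F(2Y)|^2=0.
\]
Since $F$ is injective, $X=2Y$ almost surely. Hence $f(2y)=y$ for almost every $y$. This is impossible, because $y$ and $y+\mathbf e_1/2$ have the same double.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
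The dominated set is closed and convex by Theorem~\ref{thm:blackwell}. The strictly dominated set contains $\mathbf 1$ and is open by \eqref{eq:adjust}. If $\nu$ is an interior point of the dominated set, then $(\nu-\varepsilon\mathbf 1)/(1-\varepsilon)$ is dominated for small $\varepsilon$, so $\nu$ is strictly dominated. This proves the first assertion. The boundary of a closed set is closed and nowhere dense, so its complement is generic.

The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) always hold. Off the boundary, (a) gives strict domination, and Theorem~\ref{thm2} applies. The solutions in a given homotopy class cannot be finite in number, since their plans approximate a plan that is not concentrated on a graph.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Theorem~\ref{thm1} shows that (b) implies (a). Conversely, given $k$, choose $m>k(d+1)$ linearly independent densities. Their strictly dominated targets form a nonempty open set. By Theorem~\ref{thm3}(ii), one of these targets has no at most $k$-to-one solution. By (a) and Theorem~\ref{thm3}(iii), it is reached by a $C^1$ covering, whose degree must exceed $k$. A sufficiently $C^1$-close smooth map is a covering of the same degree.
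\end{proof}

\subsection{Proofs for Section \ref{sec:apps}}

\begin{proof}[Proof of Corollary \ref{cor3}]
The transition density shows that $(\rho_1,\dots,\rho_m)$ is strictly dominated by $(\rho_0,\dots,\rho_{m-1})$. Apply Theorem~\ref{thm2} in the homotopy class of the identity. For the last assertion, apply Theorem~\ref{thm1} to an iterate of the self-covering whose degree is at least $k_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor4}]
The functional $\gamma\mapsto\int c\dd\gamma$ is continuous on the compact set $\Pi(\rho,\nu)$, in which the plans $\gamma_f$ are dense.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor5}]
Apply Theorem~\ref{thm1} to the projection $N\times\mathbb S^1\to N$. The resulting $\varphi$ is joined to the identity by a smooth isotopy $\varphi_t$. Take $v_t=(\partial_t\varphi_t)\circ\varphi_t^{-1}$. The solution starting from $\rho_j$ is then $(\varphi_t)_\#\rho_j$.
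\end{proof}

\section{Conclusion}\label{sec:conclusion}

Finitely many pushforward constraints that a Markov kernel satisfies with a positive margin can be satisfied exactly by a deterministic map. In equal dimensions $d\geq2$ the map can be Lipschitz, with a number of branches of the optimal order $m$. It can be as smooth as the data whenever there is a covering of sufficiently large degree or a fibration with positive-dimensional fibers. This answers the existence question of \cite{BY} for generic targets, and it locates the diffeomorphic solutions studied there on the boundary of the feasible set.

Three questions remain open. For coverings, the best degree threshold lies between $m/(d+1)$ and $2(d+1)(m+d+1)$, and we have not determined its dependence on $d$. Our construction gives no estimate of the Lipschitz constant in terms of the margin of domination. Finally, the boundary of the dominated set can contain both solvable and unsolvable targets, and we do not classify them.

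\begin{thebibliography}{99}

\bibitem{WZ} R.~Wang and Z.~Zhang. Simultaneous optimal transport. \emph{Trans. Amer. Math. Soc.}, 2025. arXiv:2201.03483.

\bibitem{Gazdieva} M.~Gazdieva, K.~Sokolov, J.~Chen, E.~Burnaev, and A.~Korotin. Simultaneous neural optimal transport. arXiv:2609.37424, 2026.

\bibitem{BY} J.~Botvinick-Greenhouse and Y.~Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

\bibitem{Moser} J.~Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120:286--294, 1965.

\bibitem{DM} B.~Dacorogna and J.~Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:1--26, 1990.

\bibitem{Blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24:265--272, 1953.

\bibitem{DWW} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.}, 22:1--21, 1951.

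\bibitem{SSWW} J.~Shen, Y.~Shen, B.~Wang, and R.~Wang. Distributional compatibility for change of measures. \emph{Finance Stoch.}, 23:761--794, 2019.

\bibitem{NWZ} M.~Nutz, R.~Wang, and Z.~Zhang. Martingale transports and Monge maps. \emph{Ann. Appl. Probab.}, 34, 2024.

\bibitem{Ercan} E.~Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

\bibitem{BG} Y.~Brenier and W.~Gangbo. $L^p$ approximation of maps by diffeomorphisms. \emph{Calc. Var. Partial Differential Equations}, 16:147--164, 2003.

\bibitem{IKM} A.~Izosimov, B.~Khesin, and M.~Mousavi. Coadjoint orbits of symplectic diffeomorphisms of surfaces and ideal hydrodynamics. \emph{Ann. Inst. Fourier}, 66:2385--2433, 2016.

\bibitem{Nash} J.~Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.}, 63:20--63, 1956.

\bibitem{Gromov} M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

\bibitem{Torgersen} E.~Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.

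\bibitem{Guan} V.~Guan, J.~Janssen, N.~Lanzetti, A.~Terpin, G.~Schiebinger, and E.~Robeva. Gradient-flow SDEs have unique transient population dynamics. In \emph{AISTATS}, 2026. arXiv:2505.21770.

\bibitem{YuLi} P.~Yu and Q.~Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.

\bibitem{Dupont} E.~Dupont, A.~Doucet, and Y.~W.~Teh. Augmented neural ODEs. In \emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem{Fathi} A.~Fathi. Structure of the group of homeomorphisms preserving a good measure on a compact manifold. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 13:45--93, 1980.

\bibitem{RS} C.~P.~Rourke and B.~J.~Sanderson. \emph{Introduction to Piecewise-Linear Topology}. Springer, 1972.

\end{thebibliography}
\end{document}
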